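# Polynomials That Factor: What Quadratic and Higher-Order NTKs Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Lee showed that attaching random signs to the weight movement of a wide two-layer network replaces its neural tangent kernel (NTK) by a quadratic model. This model learns a power $(\beta^\top x)^p$ from about $d^{p-1}$ samples, where the NTK uses $d^p$. The gain has since been attributed to the low-dimensional structure of the target. We ask which targets actually receive it.

The answer is the polynomials that factor. On the sphere, with $O(sd^{p-1})$ samples and an arbitrary target, every second-order stationary point of the randomized network competes with every degree-$p$ polynomial whose leading form is a sum of $s$ products of lower-degree forms. The factors may be dense and arbitrarily ill-conditioned, and the sample size is optimal in $s$ and $d$ among all algorithms. Conversely, the network learns nothing else: its output is close to such a polynomial with $O(s\log^{p-2}s)$ products, and this logarithm is necessary. We also show that the $k$-th order NTK gains its full factor $d^{k-1}$ precisely on targets close to short sums of $k$-fold products.

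## 1 Introduction

A wide network trained near its initialization behaves like a kernel method (Jacot et al., 2018). For uniform inputs on a high-dimensional sphere, we know what this method learns. With $d^{p-1}\ll n\ll d^p$ samples, it recovers the projection of the target onto polynomials of degree $p-1$, and nothing more (Ghorbani et al., 2021).

Bai and Lee (2020) found a tractable regime beyond this one. They multiply the movement $w_r$ of each neuron by a random sign. This suppresses the linear term of the Taylor expansion and leaves the case $k=2$ of

$$f^{(k)}_W(x)=\frac1{k!\sqrt m}\sum_{r=1}^m a_r\,\sigma^{(k)}(w_{0,r}^\top x)\,(w_r^\top x)^k. \tag{1}$$

With an $\ell_{2,4}$ penalty, every second-order stationary point then learns a short sum of powers $(\beta^\top x)^p$ from $\widetilde O(d^{p-1})$ samples.

This is an upper bound for one family of targets, and it does not describe the model the way the kernel result does. The exponent is also puzzling. A power of a linear form has only $d$ parameters, so what are $d^{p-1}$ samples paying for?

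We show that they pay for a much larger class. The quadratic model is cheap on any product $G(x)H(x)$, even when both factors are dense, and such products have about $d^{p-1}$ parameters. The governing quantity is the *strength* of a form, the least number of products that sum to it. Our contributions are as follows.

- We characterize what the objective of Bai and Lee learns, for every target (Theorem 5). With $n\approx sd^{p-1}$ samples, it learns the best approximation by a polynomial of degree $p-1$ plus a degree-$p$ form of strength about $s$. The lower bound holds at every second-order stationary point, over an inverse-polynomial and larger range of penalty weights.
- We show that the characterization is sharp (Proposition 6). No algorithm learns this class from $o(sd^{p-1})$ samples, kernel methods need $\Omega(d^p)$ already for $s=1$, and the logarithmic gap between our two bounds is attained.
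- We relate the order of the Taylor term to the number of factors (Theorem 7). For $k\le(p+1)/2$, the $k$-th order NTK learns a degree-$p$ harmonic from $O(d^{p-k+1})$ samples if and only if it is close to a bounded number of $k$-fold products. No order goes below $d^{p/2}$.

### 1.1 Prior work

**Quadratic models.** Chen et al. (2020) record $\widetilde O(d^{p-1})$ as the best known bound for the quadratic model on low-rank polynomials, and improve it by adding a layer. Their lower bound concerns linearized models. Nichani, Bai and Lee (2022) learn a dense polynomial of degree $p-1$ plus a few $p$-th powers from $\widetilde O(d^{p-1})$ samples, without sign randomization. They combine the linear and quadratic terms through four regularizers, and describe the task as beyond either term alone. Their targets lie in our class, so the quadratic term with its original penalty suffices. We know of no earlier lower bound for this model.

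**Feature learning.** Networks whose weights move far can use many fewer samples on targets that depend on a few directions (Damian et al., 2022). Deeper networks can exploit a hidden nonlinear feature (Nichani, Damian and Lee, 2023). Our targets need have neither structure.

**Strength and tensor estimation.** Strength comes from commutative algebra (Ananyan and Hochster, 2020), and its tensor analogue is partition rank (Naslund, 2020). The closest statistical work is that of Tomioka and Suzuki (2013). They denoise sums of tensors that each have low rank in one mode, under a spectral condition on the summands. We allow every split of the modes and put no condition on the summands.

**Techniques.** Our landscape lemma adapts the argument of Bai and Lee. The induction in Lemma C.1 is a metric version of the Tao–Naslund argument for diagonal tensors. The converse uses iterated Khintchine inequalities (Haagerup and Pisier, 1993; Bandeira et al., 2025) and the chaos estimates of Latała (2006). Splitting products off a polynomial with a large flattening also appears in De and Servedio (2014).

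## 2 Preliminaries

**Problem setup.** We observe $n$ i.i.d. pairs $(x_i,y_i)$, where $x$ is uniform on the unit sphere of $\mathbb R^d$ and $\mathbb Ey^4\le1$. The target is $f_\star(x)=\mathbb E[y\mid x]$. We use the squared loss, so that the results can be read as distances. We write $\mathbb E_n$ for the sample average. For functions on the sphere, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$.

**Randomized network.** Let $f_{W_0+W}(x)=m^{-1/2}\sum_r a_r\sigma((w_{0,r}+w_r)^\top x)$. For $r\le m/2$, set $a_r=1$ and $a_{r+m/2}=-1$, and draw $w_{0,r}=w_{0,r+m/2}\sim\mathsf N(0,I_d)$ independently. Let $\Sigma$ be a diagonal matrix of independent random signs. The objective and test error are

$$L_\lambda(W)=\mathbb E_\Sigma\mathbb E_n\big(y-f_{W_0+W\Sigma}(x)\big)^2+\lambda\|W\|_{2,4}^8,\qquad \mathrm{Err}(W)^2=\mathbb E_\Sigma\|f_{W_0+W\Sigma}-f_\star\|^2,$$

where $\|W\|_{2,j}^j=\sum_r|w_r|^j$. We call $W$ a *second-order stationary point* (SOSP) if $\|\nabla L_\lambda(W)\|_F\le1/m$ and $\nabla^2L_\lambda(W)\succeq-I/m$. Saddle-escaping methods return points of this approximate kind (Jin et al., 2017).

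For the model (1), put $L^{(k)}(W)=\mathbb E_n(y-f_W^{(k)}(x))^2$ and $B(W)=\|W\|_{2,2k}^k$. Fix a degree $p\ge3$ and an order $2\le k\le p$, and let $q=p-k$. The randomized network corresponds to $k=2$.

**Assumption 1.** The function $\phi=\sigma^{(k)}$ is Lipschitz and not affine. Its expansion $\phi=\sum_j\mu_jh_j$ in orthonormal Hermite polynomials has $\mu_0,\dots,\mu_q\ne0$.

For $k=2$, this holds for $\sigma(t)=\mathrm{relu}(t-b)^3$ with all but finitely many $b$. The cubic ReLU of Bai and Lee ($b=0$) satisfies it for $p\le4$. For that activation and larger $p$, Theorem 5(b) still holds for all targets, and Theorem 5(a) holds for all even targets.

### 2.1 Notation

Constants $c,C$ depend only on $p$, $\sigma$ and a fixed $\delta>0$. "With high probability" means with probability at least $1-\delta$ over the sample and $W_0$. Throughout,

$$1/d\le\varepsilon\le c,\qquad m\ge(nd)^C.$$

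We identify a form (a homogeneous polynomial) with its symmetric tensor, $T(x)=\langle T,x^{\otimes p}\rangle$. We write $T[v]$ for contraction of the last mode with $v$, and similarly for several modes.

For symmetric $M$, let $\|M\|_{\rm op}=\max_{|v|=1}|M(v)|$. By Banach's theorem this is also its norm as a multilinear form. The dual norm $\|\cdot\|_*$ has unit ball $\operatorname{conv}\{\pm v^{\otimes k}:|v|=1\}$, and $\|M\|_F\le\|M\|_*\le d^{(k-1)/2}\|M\|_F$. Finally, $\Pi_\ell$ projects onto spherical harmonics of degree $\ell$.

## 3 From powers to products

At infinite width, a neuron initialized at $w\sim\mathsf N(0,I_d)$ carries a symmetric $k$-tensor $A(w)$. Define

$$f_A(x)=\mathbb E_w\big[\phi(w^\top x)\langle A(w),x^{\otimes k}\rangle\big],\qquad \operatorname{cost}(A)^2=\mathbb E\|A(w)\|_*^2,$$

and let $\mathcal F(B)=\{f_A:\operatorname{cost}(A)\le B\}$.

Let $H_j(w)$ be the Hermite tensor, so that $\langle H_j(w),x^{\otimes j}\rangle=h_j(w^\top x)$ for unit $x$. Put $T_j(A)=\operatorname{Sym}\mathbb E[H_j(w)\otimes A(w)]$, a form of degree $j+k$. Expanding $\phi$ and using Bessel's inequality gives

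$$f_A=\sum_{j\ge0}\mu_jT_j(A),\qquad\sum_j\|T_j(A)\|_F^2\le\operatorname{cost}(A)^2. \tag{2}$$

On forms of degree $p$, define the norm $N_k(S)=(\mathbb E\|S[H_q(w)]\|_{\rm op}^2)^{1/2}\le\|S\|_F$. It is the support function of the compact convex set $\{T_q(A):\operatorname{cost}(A)\le1\}$. Its dual norm is therefore

$$N_k^*(T)=\min\{\operatorname{cost}(A):T_q(A)=T\}\ \ge\ \|T\|_F. \tag{3}$$

To see which forms should be cheap, take $k=2$ and $A(w)=\operatorname{Sym}\nabla G(w)\nabla H(w)^\top$, where the degrees of $G$ and $H$ sum to $p$. By Euler's identity, $T_{p-2}(A)$ is a multiple of $GH$. Each $A(w)$ has rank at most two, however dense $G$ and $H$ are. Low rank is needed only within each neuron, and different neurons need not share any direction.

**Definition.** The *$k$-strength* of a form is the least number of terms needed to write it as a sum of products of $k$ forms of positive degree. *Strength* means $2$-strength. Let $\mathcal P_p(s)$ consist of the functions $g+T$ on the sphere, where $g$ is a polynomial of degree less than $p$ and $T$ is a degree-$p$ form of strength at most $s$.

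Euler's identity also shows that strength never exceeds $d$. So as $s$ runs from $0$ to $d$, the class $\mathcal P_p(s)$ grows from all polynomials of degree $p-1$ to all those of degree $p$.

## 4 Optimization

Call $\widehat W$ *$\lambda$-competitive* if

$$L^{(k)}(\widehat W)+\lambda B(\widehat W)^4\le L^{(k)}(W_\star)+C\lambda\big(1+B(W_\star)^4\big)\quad\text{for all }W_\star. \tag{4}$$

This is the only property of the trained weights that we use.

**Lemma 1 (Landscape).** *Let $k=2$. With high probability, for all $\lambda\ge m^{-1/5}$, every SOSP of $L_\lambda$ is $\lambda$-competitive. Moreover, every $W$ satisfies*

$$\big|\mathrm{Err}(W)-\|f^{(2)}_W-f_\star\|\big|\le C(1+B(W))^{3/2}m^{-1/5}.$$

The proof is in Appendix B. Our upper bounds apply (4) to weights that represent a good polynomial. Our lower bounds apply it to weights that memorize the sample.

## 5 Generalization and Expressivity

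Proofs for this section are in Appendix C.

### 5.1 Generalization

The first lemma says that a polynomial is learned once its cost is well below $\sqrt{nd^{k-1}}$.

**Lemma 2 (Cheap polynomials are learned).** *Let $h$ be a polynomial of degree at most $p$ with $\|h\|\le2$ and $\operatorname{dist}(h,\mathcal F(CB))\le\varepsilon$, where $1\le B\le d^p$. Let $n\ge\max\{d^k,\varepsilon^{-4}B^2d^{1-k}\}$ and $\lambda=\varepsilon/B^4$. With high probability, every $\lambda$-competitive $\widehat W$ has $B(\widehat W)\le CB\varepsilon^{-1/4}$ and*

$$\|f^{(k)}_{\widehat W}-f_\star\|^2\le\|h-f_\star\|^2+C\varepsilon.$$

The second says that training never spends more than a constant times this amount, since that already suffices to memorize the labels.

**Lemma 3 (Memorization limits what is learned).** *Let $n\le d^p$ and $B_n=\min\{\sqrt{nd^{k-1}},\,n\}$. With high probability, the following holds for all $\lambda\ge m^{-1/5}$. Every $\lambda$-competitive $\widehat W$ has $B(\widehat W)\le CB_n$, and there is a degree-$p$ form $T$ with*

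$$N_k^*(T)\le CB_n,\qquad\|\Pi_{\ge p}(f^{(k)}_{\widehat W}-T)\|\le CB_nd^{-(p+1)/2}.$$

### 5.2 Expressivity and sample complexity

It remains to identify the forms for which $N_k^*$ is small. For integers $s\ge1$, let

$$R_2(s)=Cs\log^{p-2}s,\qquad R_k(s)=C(s-1)^{p-k+1}\quad(k\ge3).$$

**Theorem 4 (Cost and strength).** *Let $T$ be a form of degree $p$.*

*(a) If $T$ has $k$-strength at most $s$, then $N_k^*(T)\le Cs^{(k-1)/2}\|T\|_F$. This also holds for $p=k=2$.*

*(b) For every $s\ge1$, some form $T'$ of $k$-strength at most $R_k(s)$ satisfies $\|T-T'\|_F\le N_k^*(T)/\sqrt s$.*

For $p=k=2$, part (a) is the matrix inequality $\|T\|_*\le\sqrt{\operatorname{rank}T}\,\|T\|_F$, up to a constant. In higher degree it does not follow by adding up the costs of the products, because these can be arbitrarily larger than their sum. Over $\mathbb C$, forms of bounded strength need not even form a closed set (Ballico et al., 2022).

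We can now state the main result.

**Theorem 5 (What the randomized network learns).** *Let $1\le s\le d$ be an integer. Each of the following holds with high probability.*

*(a) If $n\ge\varepsilon^{-4}sd^{p-1}$ and $\lambda=\varepsilon/(sd^p)^2$, then every SOSP $\widehat W$ of $L_\lambda$ satisfies*

$$\mathrm{Err}(\widehat W)^2\le\operatorname{dist}\big(f_\star,\mathcal P_p(s)\big)^2+C\varepsilon.$$

*(b) If $n\le\varepsilon^2sd^{p-1}$, then for all $\lambda\ge m^{-1/5}$ and every SOSP $\widehat W$ of $L_\lambda$, the function $f^{(2)}_{\widehat W}$ is within $C\varepsilon$ of $\mathcal P_p(Cs\log^{p-2}s)$, and*

$$\mathrm{Err}(\widehat W)\ge\operatorname{dist}\big(f_\star,\mathcal P_p(Cs\log^{p-2}s)\big)-C\varepsilon.$$

We illustrate the theorem in three examples, with $\varepsilon$ fixed and targets of constant norm.

**A product of dense quadratics.** The target $(x^\top Ux)(x^\top Vx)$ has strength one for all matrices $U,V$. It is learned from $O(d^3)$ samples even if it depends equally on all $d$ directions.

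**Dense plus sparse.** Any polynomial of degree $p-1$ plus $s$ powers $\pm(\beta_j^\top x)^p$ lies in $\mathcal P_p(s)$. It is learned from $O(sd^{p-1})$ samples, with no condition on the $\beta_j$.

**A single direction.** The degree-$p$ Gegenbauer polynomial of $\beta^\top x$ lies in $\mathcal P_p(1)$ and is orthogonal to $\mathcal P_p(0)$. Taking $s=1$ in both parts shows that the network needs $\Theta(d^{p-1})$ samples. The exponent of Bai and Lee therefore cannot be improved for their method.

**Proposition 6 (Sharpness).** *Let the labels be noiseless, with $\|f_\star\|$ a sufficiently small constant.*

*(a) If $1\le s\le d$ and $n\le csd^{p-1}$, every algorithm has expected squared error at least $\|f_\star\|^2/2$ on some $f_\star\in\mathcal P_p(s)$.*

*(b) If $n\le cd^p$, the same holds on $\mathcal P_p(1)$ for every method whose output lies in $\operatorname{span}_iK(x_i,\cdot)$ for a fixed kernel $K$.*

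*(c) Let $2\le R\le d/p$ and $f_\star\propto\sum_{i\le R}\prod_{j\le p}x_{ij}$, in $pR$ distinct coordinates. Then $\operatorname{dist}(f_\star,\mathcal P_p(cR))\ge\|f_\star\|/2$. Yet for $n\ge C\varepsilon^{-4}d^{p-1}R/\log^{p-2}R$ and a suitable $\lambda$, with high probability every SOSP has $\mathrm{Err}^2\le C\varepsilon$.*

Part (c) shows that the factor $\log^{p-2}s$ in Theorem 5(b) cannot be reduced.

## 6 Higher-order NTKs

Bai and Lee showed that the $k$-th order model can save a factor $d^{k-1}$ on powers of linear forms. We now identify the harmonic targets on which it does so.

Let $f_\star$ be a nonzero harmonic form of degree $p$, with tensor $T_\star$. Define

$$\Delta_k(s)=\|f_\star\|\cdot\inf\left\{\frac{\|T_\star-T\|_F}{\|T_\star\|_F}:\ T\text{ has $k$-strength at most }s\right\}.$$

**Theorem 7 (Order $k$ learns $k$-fold products).** *Let $1\le s\le d$ be an integer, and let $\widehat W$ be any global minimizer of $L^{(k)}(W)+\lambda B(W)^4$. Write $\hat f=f^{(k)}_{\widehat W}$. Each of the following holds with high probability.*

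*(a) If $n\ge\max\{d^k,\varepsilon^{-4}s^{k-1}d^{p-k+1}\}$ and $\lambda=\varepsilon/(s^{k-1}d^p)^2$, then $\|\hat f-f_\star\|^2\le\Delta_k(s)^2+C\varepsilon$.*

*(b) If $n\le\varepsilon^2sd^{p-k+1}$, then $\|\hat f-f_\star\|\ge\Delta_k(R_k(s))-C\varepsilon$ for all $\lambda\ge m^{-1/5}$.*

*(c) If $n\le\varepsilon d^{p/2}$, then $\|\hat f-f_\star\|\ge\|f_\star\|-C\varepsilon$ for all $\lambda\ge m^{-1/5}$.*

The proof is in Appendix D. For $k\le(p+1)/2$, the condition $n\ge d^k$ is redundant. In that range, a family of targets is learned to every fixed accuracy from $O(d^{p-k+1})$ samples exactly when $\Delta_k(s)\to0$ as $s\to\infty$, uniformly in $d$.

Part (c) shows that the improvement stops at $d^{p/2}$ even with unlimited computation. For $k\ge3$, the theorem concerns the Taylor model itself, and we make no claim about efficient optimization.

## 7 Conclusion

A kernel orders polynomials by degree. The quadratic model refines this order by strength, and learns each resulting class from the optimal number of samples. Higher Taylor terms respond in the same way to factorization into more pieces.

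We have not optimized the dependence on $\varepsilon$ or the width. For $k\ge3$, the two sides of Theorem 7 differ polynomially in $s$, and the right dependence remains open. It would also be interesting to know what replaces strength for anisotropic inputs.

## A Technical tools

We use the following standard facts for fixed degree $\ell$.

- The dimensions $D_\ell$ of the spaces of spherical harmonics are nondecreasing in $\ell$, and $D_\ell\asymp d^\ell$.
- A harmonic form of degree $\ell$ has $\|T\|=\kappa_\ell\|T\|_F$, where $\kappa_\ell\asymp d^{-\ell/2}$.
- Every form of degree $\ell$ splits as $T=T^\circ+|x|^2G$ with $T^\circ=\Pi_\ell T$ harmonic. The map $T\mapsto T^\circ$ is an orthogonal projection in Frobenius norm.
- Polynomials of degree at most $\ell$ satisfy $\|g\|_{L^4}\le C_\ell\|g\|$ (Beckner, 1992).

Below, $g_1,g_2,\dots$ are independent standard Gaussian vectors, and $b(w)=1+|w|/\sqrt d$.

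### A.1 High-degree tails

**Lemma A.1.** *Let $u=\sum_{j\ge J}c_jU_j$, where $U_j$ is a form of degree $j$, $\sum c_j^2\le1$ and $\sum\|U_j\|_F^2\le1$. Then $\|\Pi_{\ge\ell}u\|\le C_{J,\ell}\,d^{-(J+\ell)/4}$.*

*Proof.* Let $K(t)=\sum c_j^2t^j$, so that $|K(t)|\le|t|^J$ on $[-1,1]$. For a unit $g$ in the range of $\Pi_{\ge\ell}$, Cauchy–Schwarz gives

$$\langle u,g\rangle^2\le\sum_jc_j^2\|\mathbb E[g(x)x^{\otimes j}]\|_F^2=\mathbb E[g(x)g(x')K(x^\top x')].$$

The kernel acts as a scalar $\xi_i$ on harmonics of degree $i$, and $\sum_iD_i\xi_i^2=\mathbb EK(x^\top x')^2\le Cd^{-J}$. Hence $|\xi_i|\le Cd^{-(J+\ell)/2}$ for all $i\ge\ell$. ∎

### A.2 Decoupling

**Lemma A.2** (cf. Kwapień, 1987). *For symmetric $S$, $N_k(S)^2\asymp\mathbb E\|S[g_1,\dots,g_q]\|_{\rm op}^2$.*

*Proof.* The case $q=0$ is trivial. For signs $\xi\in\{\pm1\}^q$, let $w_\xi=q^{-1/2}\sum_j\xi_jg_j$, and put $c_q=\sqrt{q!/q^q}$. Then

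$$\mathbb E\big[S[g_1,\dots,g_q]\mid w_{\mathbf 1}\big]=c_qS[H_q(w_{\mathbf 1})],\qquad\mathbb E_\xi\big[\xi_1\cdots\xi_q\,S[H_q(w_\xi)]\big]=c_qS[g_1,\dots,g_q].$$

The first identity follows from the Hermite generating function, and the second is polarization. Apply Jensen's inequality to each. ∎

### A.3 Realizing a single form

The minimizer in (3) may produce unwanted terms in (2). We remove them with noise operators, a device familiar from Pisier (1982).

**Lemma A.3.** *Every form $T$ of degree $\ell\in[k,p]$ is within $Cd^{-2p}N_k^*(T)$ of $\mathcal F(CN_k^*(T))$.*

*Proof.* Take $A_0$ attaining (3) in degree $\ell$. Define $U_\theta A(w)=\mathbb E_{g_1}A(\theta w+\sqrt{1-\theta^2}g_1)$. By Jensen's inequality $U_\theta$ does not increase cost, and $T_j(U_\theta A)=\theta^jT_j(A)$.

Fix distinct $\theta_0,\dots,\theta_{8p}\in(0,1)$. Solve the Vandermonde system $\sum_i\alpha_i\theta_i^j=\mathbf 1\{j=\ell-k\}$ for $0\le j\le8p$, and put $A=\mu_{\ell-k}^{-1}\sum_i\alpha_iU_{\theta_i}A_0$. Then $\operatorname{cost}(A)\le CN_k^*(T)$ and $f_A-T=\sum_{j>8p}\mu_jT_j(A)$. Conclude by (2) and Lemma A.1. ∎

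### A.4 Finite width

Let $\mathbb E_m$ denote the average over $r\le m/2$. Let $\mathcal F_m(B)$ consist of the functions $\mathbb E_m[\phi(w_{0,r}^\top x)\langle A_r,x^{\otimes k}\rangle]$ with $\mathbb E_m\|A_r\|_*^2\le B^2$. Choosing $A_r=\frac{\sqrt m}{2\,k!}(w_r^{\otimes k}-w_{r+m/2}^{\otimes k})$ shows that $f^{(k)}_W\in\mathcal F_m(B(W))$.

**Lemma A.4.** *Each of the following holds with high probability.*

*(a) Given $A$ with $\operatorname{cost}(A)\le Cd^p$, which may depend on the sample but not on $W_0$, some $W_\star$ has $B(W_\star)\le C\operatorname{cost}(A)$ and $\max_i|f^{(k)}_{W_\star}(x_i)-f_A(x_i)|\le m^{-1/4}$.*

*(b) For all $B$, every $f\in\mathcal F_m(B)$ is within $CBm^{-1/4}$ of $\mathcal F(B)$.*

*Proof.* (a) Write $A(w)=\|A(w)\|_*\,\mathbb E[\xi v^{\otimes k}\mid w]$, with a random sign $\xi$ and a random unit vector $v$. Draw $(\xi,v)$ independently for each pair of neurons. Give the neuron with output sign $\xi$ the movement $(2\,k!\,\|A(w_{0,r})\|_*/\sqrt m)^{1/k}v$, and leave the other at zero.

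Then $\mathbb EB(W_\star)^2\le C\operatorname{cost}(A)^2$. Also $f^{(k)}_{W_\star}(x)$ is an average of $m/2$ i.i.d. variables with mean $f_A(x)$. By Hölder's inequality, they have $L^{3/2}$ norm at most $C\operatorname{cost}(A)$.

Independent centered variables satisfy $\mathbb E|\sum Z_r|^{3/2}\le2\sum\mathbb E|Z_r|^{3/2}$ (von Bahr and Esseen, 1965). So the expected maximum error is at most $Cn\operatorname{cost}(A)m^{-1/3}$, and Markov's inequality finishes the proof.

(b) We use a vector-contraction argument, as in Maurer (2016). For $\|g\|\le1$, put $M_g(w)=\mathbb E_x[g(x)\phi(w^\top x)x^{\otimes k}]$ and $\psi_g=\|M_g\|_{\rm op}^2$. The support functions of $\mathcal F_m(B)$ and $\mathcal F(B)$ at $g$ are $B(\mathbb E_m\psi_g)^{1/2}$ and $B(\mathbb E\psi_g)^{1/2}$. The distance in question is therefore at most $B\sqrt\Gamma$, where $\Gamma=\sup_g(\mathbb E_m-\mathbb E)\psi_g\ge0$.

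Since $\|M_g(w)\|_F\le Cb(w)$, we have $|\psi_g-\psi_{g'}|\le Cb\,\|M_g-M_{g'}\|_F$. Let $G_r$ be independent standard Gaussian tensors. Gaussian symmetrization and the Sudakov–Fernique inequality give

$$\mathbb E\Gamma\le\frac Cm\mathbb E\sup_g\sum_{r\le m/2}b(w_{0,r})\langle G_r,M_g(w_{0,r})\rangle=\frac Cm\mathbb E\Big\|\sum_{r\le m/2}b(w_{0,r})\phi(w_{0,r}^\top x)\langle G_r,x^{\otimes k}\rangle\Big\|\le\frac C{\sqrt m}.$$

Apply Markov's inequality. ∎

## B Proofs for Section 4

**Proof of Lemma 1.** Let $K=1+\max_r|w_{0,r}|+\max_i|y_i|$. With high probability $K^4\le C(n+d^2+\log^2m)$, so $K^4m^{-1/4}\le m^{-1/5}\le\lambda$.

Fix $W$ and $W_\star$. Write $\rho=\|W\|_{2,4}$, $\rho_\star=\|W_\star\|_{2,4}$ and $Z=1+\rho+\rho_\star$. By Hölder's inequality,

$$\sum_r(|w_r|+|w_{\star,r}|)^j\le m^{\max\{1-j/4,\,0\}}Z^j. \tag{5}$$

*Coupling.* Fix $x$, and put $u_r=w_{0,r}^\top x$ and $v_r=w_r^\top x$. Let $e_r(v)$ and $o_r(v)$ be the even and odd parts of $\sigma(u_r+v)-\sigma(u_r)$. Since $f_{W_0}=0$, the mean and variance of $f_{W_0+W\Sigma}(x)$ over $\Sigma$ are

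$$\bar f=m^{-1/2}\sum_ra_re_r(v_r),\qquad V=m^{-1}\sum_ro_r(v_r)^2.$$

We have $|e_r''(v)-\phi(u_r)|+|o_r''(v)|\le C|v|$, together with $|\phi(u_r)|\le CK$ and $|o_r'(0)|\le CK^2$. Integrating these bounds and using (5) gives

$$|\bar f-f^{(2)}_W|\le CZ^3m^{-1/4},\qquad V\le CK^4Z^6m^{-1/2},\qquad|f^{(2)}_W|+|f^{(2)}_{W_\star}|\le CKZ^2.$$

This proves the claim about $\mathrm{Err}$.

*Landscape.* Following Bai and Lee, consider

$$\mathcal DF=\sum_r\nabla^2_{w_r}F[w_{\star,r},w_{\star,r}]-\langle\nabla F,W\rangle.$$

It satisfies $\mathcal D(F^2)=2F\,\mathcal DF+2\sum_r\langle\nabla_{w_r}F,w_{\star,r}\rangle^2$. The same derivative bounds give

$$|\mathcal D\bar f-2(f^{(2)}_{W_\star}-f^{(2)}_W)|\le CZ^3m^{-1/4},\qquad\sum_r\langle\nabla_{w_r}\bar f,w_{\star,r}\rangle^2+|\mathcal DV|\le CK^4Z^6m^{-1/2}.$$

The unpenalized objective is $L_0=\mathbb E_n[(\bar f-y)^2+V]$. Using $4a(a'-a)\le2(a'^2-a^2)$, we obtain

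$$\mathcal DL_0\le2L^{(2)}(W_\star)-2L^{(2)}(W)+C\lambda Z^6.$$

For the penalty, $\mathcal D\rho^4\le12\rho^2\rho_\star^2-4\rho^4$, and hence $\mathcal D\rho^8\le56\rho^6\rho_\star^2-8\rho^8$. At an SOSP,

$$\mathcal DL_\lambda\ge-(\|W_\star\|_F^2+\|W\|_F)/m\ge-2\lambda Z^2.$$

Combining these inequalities,

$$2L^{(2)}(W)+8\lambda\rho^8\le2L^{(2)}(W_\star)+\lambda(56\rho^6\rho_\star^2+CZ^6).$$

By Young's inequality, the last bracket is at most $6\rho^8+C(1+\rho_\star^8)$. This proves (4). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 2

*Rademacher complexity.* Let $\xi_i$ be random signs and $M=\sum_i\xi_i\phi(w^\top x_i)x_i^{\otimes k}$. For fixed $w$ and unit $v$, the summands $Z_i$ of $M(v)$ satisfy $\|Z_i\|_{L^u}\le Cb(w)d^{-k/2}u^{(k+1)/2}$ for $u\ge2$.

For i.i.d. symmetric variables and $2\le t\le n$, Latała (1997) proves

$$\Big\|\sum_iZ_i\Big\|_{L^t}\le C\sup_{2\le u\le t}\frac tu\Big(\frac nt\Big)^{1/u}\|Z_1\|_{L^u}.$$

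Take $t=d$. Since $n/d\ge u^{k-1}$ for $u\le d$,

$$d\,u^{(k-1)/2}(n/d)^{1/u}\le\sqrt{nd}\,u^{(k-1)/u}\le C\sqrt{nd}.$$

Now $\|M\|_{\rm op}\le2\max_v|M(v)|$ over a $1/(2k)$-net with at most $(1+4k)^d$ points, and this maximum costs only a factor $1+4k$ in $L^d$. Thus $\mathbb E\|M\|_{\rm op}^2\le Cnd^{1-k}$. By Cauchy–Schwarz over neurons, the expected Rademacher complexity of $\mathcal F_m(B)$ is at most $CB/\sqrt{nd^{k-1}}$.

*Training loss.* Put $\mathsf{OPT}=\mathbb E(y-h)^2\le9$, and choose $f_A\in\mathcal F(CB)$ within $\varepsilon$ of $h$. By the Markov and Chebyshev inequalities, with high probability

$$\mathbb E_n(f_A-h)^2\le C\varepsilon^2,\qquad\mathbb E_n(y-h)^2\le\mathsf{OPT}+C/\sqrt n.$$

Here $1/\sqrt n\le\varepsilon$. Lemma A.4(a) and (4) now give

$$L^{(k)}(\widehat W)+\lambda B(\widehat W)^4\le\mathsf{OPT}+C\varepsilon.$$

In particular, $B(\widehat W)\le B_1:=CB\varepsilon^{-1/4}$.

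*Truncated test loss.* Let $\chi(z)=\min\{z^2,1/\varepsilon\}$, which is $2\varepsilon^{-1/2}$-Lipschitz. The quantity

$$\sup_{f\in\mathcal F_m(B_1)}(\mathbb E-\mathbb E_n)[\chi(y-f)-\chi(y)]$$

is nonnegative. By symmetrization and contraction, its mean is at most $C\varepsilon^{-1/2}B_1/\sqrt{nd^{k-1}}\le C\varepsilon$. Also $\chi(y)$ has variance at most one. So with high probability, $\hat f=f^{(k)}_{\widehat W}$ satisfies $\mathbb E\chi(y-\hat f)\le\mathsf{OPT}+C\varepsilon$.

*Removing the truncation.* We use a small-ball argument in the manner of Mendelson (2015). Let $g=\Pi_{\le4p}\hat f$. Lemmas A.4(b) and A.1 give

$$\|\hat f-g\|\le CB_1(m^{-1/4}+d^{-2p})\le C\varepsilon^2.$$

Hence $X=y-g(x)$ satisfies $\mathbb E\chi(X)\le\mathsf{OPT}+C\varepsilon\le10$. Hypercontractivity gives $\|X\|_{L^4}\le C(1+\|X\|_{L^2})$.

If $\|X\|_{L^2}\ge1$, the Paley–Zygmund inequality gives $\mathbb E\chi(X)\ge c\min\{\mathbb EX^2,1/\varepsilon\}$. Since $\varepsilon$ is small, this forces $\mathbb EX^2\le C$. In either case $\mathbb EX^4\le C$, and therefore

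$$\mathbb EX^2\le\mathbb E\chi(X)+\varepsilon\,\mathbb EX^4\le\mathsf{OPT}+C\varepsilon.$$

The same bound follows for $\mathbb E(y-\hat f)^2$. Subtract $\mathbb E(y-f_\star)^2$ from both sides. ∎

### C.2 Proof of Lemma 3

Since $\phi$ is not a polynomial, we may fix $J\ge2p$ with $\mu_J\ne0$. Let $G_{ij}=(x_i^\top x_j)^{J+k}$, and let $\mathbf y$ be the label vector. Then $\mathbb E\|G-I\|_F^2\le Cn^2d^{-J-k}\le Cd^{-2}$. So with high probability $G\succeq I/2$ and $|\mathbf y|^2\le Cn$.

Put $\alpha=G^{-1}\mathbf y$ and

$$A(w)=\mu_J^{-1}\sum_i\alpha_ih_J(w^\top x_i)\,x_i^{\otimes k}.$$

Then $f_A(x)=\sum_i\alpha_i(x_i^\top x)^{J+k}$ interpolates the labels. We bound its cost in two ways:

$$\operatorname{cost}(A)^2\le d^{k-1}\mathbb E\|A\|_F^2=d^{k-1}\mu_J^{-2}\alpha^\top G\alpha\le Cnd^{k-1},\qquad\operatorname{cost}(A)\le C\sum_i|\alpha_i|\le Cn.$$

Lemma A.4(a) gives $W_\star$ with $B(W_\star)\le CB_n$ and $L^{(k)}(W_\star)\le m^{-1/2}\le\lambda$. Dividing (4) by $\lambda$ gives $B(\widehat W)\le CB_n$.

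By Lemma A.4(b), $f^{(k)}_{\widehat W}$ is within $CB_nm^{-1/4}$ of some $f_{A'}$ with $\operatorname{cost}(A')\le CB_n$. Let $T=\mu_qT_q(A')$, so that $N_k^*(T)\le CB_n$ by (3). In (2), the terms with $j<q$ are annihilated by $\Pi_{\ge p}$. Those with $j>q$ contribute at most $CB_nd^{-(p+1)/2}$. Indeed, Lemma A.1 gives this bound for $\Pi_{\ge p+1}$. For $\Pi_p$, the term of degree $p+1$ vanishes by parity, and Lemma A.1 applies to the terms of degree at least $p+2$. ∎

### C.3 Proof of Theorem 4(a)

Call a tensor a *$k$-fold product* if it is a tensor product along some partition of its modes into $k$ nonempty blocks.

Define $\|M\|_{(s)}$ recursively. For vectors it is the Euclidean norm. For higher orders, $\|M\|_{(s)}^2=\max\sum_l\|M[v_l]\|_{(s)}^2$, over orthonormal families of at most $s$ vectors. For symmetric $M$ of order $k$, we have $\|M\|_{(s)}^2\le s^{k-1}\|M\|_{\rm op}^2$.

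**Lemma C.1.** *Let $1\le k\le p$, and let the order-$p$ tensor $T$ be a sum of at most $s$ $k$-fold products. Then every symmetric $S$ satisfies*

$$\langle T,S\rangle^2\le\binom{p-1}{k-1}\|T\|_F^2\,Q^2,\qquad Q^2=\mathbb E\|S[g_1,\dots,g_{p-k}]\|_{(s)}^2.$$

*Proof.* For $k=1$ we have $Q=\|S\|_F$, and the claim is Cauchy–Schwarz. For $k\ge2$ we induct on $p$.

Consider the terms in which the last mode is a block by itself. Let $v_1,\dots,v_t$, with $t\le s$, be an orthonormal basis for the span of the vectors occupying that block. Write

$$T=\sum_lT[v_l]\otimes v_l+T',\qquad\|T\|_F^2=\sum_l\|T[v_l]\|_F^2+\|T'\|_F^2.$$

Each $T[v_l]$ is a sum of at most $s$ $(k-1)$-fold products, after merging two blocks where necessary. The induction hypothesis, the symmetry of $S$ and the definition of $\|\cdot\|_{(s)}$ give

$$\sum_l|\langle T[v_l],S[v_l]\rangle|\le\binom{p-2}{k-2}^{1/2}\Big(\sum_l\|T[v_l]\|_F^2\Big)^{1/2}Q.$$

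If $k=p$, then $T'=0$ and we are done. Otherwise, $T'[g]$ is the contraction of $T$ with the component of $g$ orthogonal to all the $v_l$. This kills every term in which the last mode stands alone. So $T'[g]$ is a sum of at most $s$ $k$-fold products, for every $g$. For Gaussian $g$, the induction hypothesis and Cauchy–Schwarz give

$$|\langle T',S\rangle|=|\mathbb E\langle T'[g],S[g]\rangle|\le\binom{p-2}{k-1}^{1/2}\|T'\|_F\,Q.$$

Add the two bounds, and use Cauchy–Schwarz and Pascal's rule. ∎

The tensor of a form of $k$-strength $s$ is a sum of at most $p!\,s$ $k$-fold products. Lemmas C.1 and A.2 therefore give $\langle T,S\rangle\le Cs^{(k-1)/2}\|T\|_FN_k(S)$, which is part (a). ∎

### C.4 Proof of Theorem 4(b)

For $s=1$, take $T'=0$ and use (3). Let $s\ge2$, and let $\eta_j(S)$ be the largest inner product of $S$ with a $j$-fold product of unit Frobenius norm. We first show that

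$$N_k(S)\le\frac{\|S\|_F}{2\sqrt s}+\Lambda\,\eta_k(S),\qquad\Lambda^2=\begin{cases}C\log^qs,&k=2,\\ Cs^q,&k\ge3.\end{cases} \tag{6}$$

*The case $k=2$.* Write $\|\cdot\|_{S_{2t}}$ for the Schatten norm, with $t\ge1$ an integer. For standard Gaussians $\gamma_i$, the noncommutative Khintchine inequality (Buchholz, 2001) bounds $(\mathbb E\|\sum_i\gamma_iM_i\|_{S_{2t}}^{2t})^{1/2t}$ by $\sqrt{2t}$ times the larger Schatten norm of the block row and the block column formed from the $M_i$.

Apply it successively to $g_1,\dots,g_q$. With $S^\flat$ ranging over the nontrivial matrix flattenings of $S$, Lemma A.2 gives

$$N_2(S)\le Ct^{q/2}\max\|S^\flat\|_{S_{2t}}\le Ct^{q/2}\|S\|_F^{1/t}\eta_2(S)^{1-1/t}\le Ct^{q/2}\big(e^{-t}\|S\|_F+\eta_2(S)\big).$$

Take $t=\lceil C\log s\rceil$.

*The case $k\ge3$.* Theorem 1 of Latała (2006) states that $\|S[g_1,\dots,g_p]\|_{L^t}\asymp\sum_{j=1}^pt^{j/2}\eta_j(S)$ for $t\ge2$. Its lower bound in order $k$, applied conditionally on $g_1,\dots,g_q$, shows with Lemma A.2 that the left side is at least $ct^{k/2}N_k(S)$.

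We always have $\eta_j(S)\le\|S\|_F$, and $\eta_j(S)\le\eta_k(S)$ for $j\ge k$. Hence

$$N_k(S)\le Ct^{-1/2}\|S\|_F+Ct^{q/2}\eta_k(S).$$

Taking $t=Cs$ proves (6).

*Extracting the products.* Normalize $N_k^*(T)=1$. Let $\mathcal A$ be the set of symmetrizations of unit $k$-fold products. Each element is a product of $k$ forms and has Frobenius norm at most one. By (6), the Frobenius distance from $T$ to $\Lambda\operatorname{conv}\mathcal A$ is

$$\sup_{\|S\|_F\le1}\big[\langle T,S\rangle-\Lambda\eta_k(S)\big]\le\frac1{2\sqrt s}.$$

Write the nearest point as the mean of a distribution on $\Lambda\mathcal A$. By Maurey's sampling argument, an average of $R$ independent draws has mean squared error at most $\Lambda^2/R$. Take $R=\lceil4\Lambda^2s\rceil\le R_k(s)$. ∎

### C.5 Proof of Theorem 5

By Lemma 1, every SOSP is $\lambda$-competitive. Lemmas 2 and 3 bound $B(\widehat W)$ by a polynomial in $d$, so we may replace $\mathrm{Err}(\widehat W)$ by $\|f^{(2)}_{\widehat W}-f_\star\|$ at a cost of $\varepsilon$.

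(a) Choose $h\in\mathcal P_p(s)$ whose squared distance to $f_\star$ is within $\varepsilon$ of the infimum and at most $\|f_\star\|^2$. Then $\|h\|\le2$, and its harmonic components $Y_\ell$ have $\|Y_\ell\|_F^2\le Cd^\ell$. We treat them in three groups.

- The component $Y_p$ differs from a form of strength at most $s$ by a multiple of $|x|^2$. So it has strength at most $s+1$.
- For $2\le\ell<p$, the form $Y_\ell$ has strength at most $d$ and squared Frobenius norm at most $Cd^{p-1}$.
- For $\ell\le1$, the same two bounds hold for $|x|^2Y_\ell$, which equals $Y_\ell$ on the sphere.

By Theorem 4(a), each of these forms has $N_2^*\le C\sqrt{sd^p}$. By Lemma A.3, $h$ is within $\varepsilon$ of $\mathcal F(C\sqrt{sd^p})$. Apply Lemma 2 with $B^2=sd^p$.

(b) Here $B_n\le\varepsilon\sqrt s\,d^{p/2}$. Since $s\le d$, Lemma 3 gives $T$ with

$$\|\Pi_{\ge p}(f^{(2)}_{\widehat W}-T)\|\le C\varepsilon,\qquad N_2^*(T)\le C\varepsilon\sqrt s\,d^{p/2}.$$

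Theorem 4(b) gives $T'$ of strength at most $R_2(s)$ with $\|T-T'\|_F\le C\varepsilon d^{p/2}$. Then $\|\Pi_{\ge p}(T-T')\|\le\kappa_p\|T-T'\|_F\le C\varepsilon$. So $f^{(2)}_{\widehat W}$ is within $C\varepsilon$ of

$$T'+\Pi_{<p}(f^{(2)}_{\widehat W}-T')\in\mathcal P_p(R_2(s)).\qquad∎$$

*The cubic ReLU.* Part (b) did not use $\mu_0,\dots,\mu_q\ne0$. In part (a), if $f_\star$ is even, we may replace $h$ by its even part. Then only even-indexed $\mu_j$ are needed, and these are nonzero for $\phi\propto\mathrm{relu}$. This proves the remark after Assumption 1.

### C.6 Proof of Proposition 6

Hypercontractivity ensures $\mathbb Ey^4\le1$ for all targets below.

(a) The multilinear degree-$p$ monomials containing one of $x_1,\dots,x_s$ span a subspace of $\mathcal P_p(s)$ of dimension $D\ge\frac sp\binom{d-1}{p-1}$. Draw $f_\star$ uniformly from a sphere in this subspace. The labels depend only on its projection onto at most $n$ directions, and the remaining component is conditionally symmetric. So every estimator has expected squared error at least $(1-n/D)\|f_\star\|^2$.

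(b) The $\binom dp$ multilinear monomials are orthogonal and have strength one. An $n$-dimensional space that does not depend on the labels captures, on average, at most a fraction $n/\binom dp$ of their squared norm.

(c) Let $U=\operatorname{Sym}\sum_ie_{i1}\otimes\dots\otimes e_{ip}$. It is harmonic, and $\|U\|_F^2=R/p!$.

*Distance.* The matrix $M=U[g_1,\dots,g_q]$ is block diagonal with $R$ identically distributed nonzero blocks, so $\mathbb E\operatorname{tr}M^4\le CR$. Since $\|M\|_{(s)}^2$ is the sum of the $s$ largest squared singular values, $\mathbb E\|M\|_{(s)}^2\le C\sqrt{sR}$.

For $h\in\mathcal P_p(s)$ with $s\ge1$, the form $\Pi_ph$ has strength at most $s+1$. By Lemma C.1, its squared cosine with $U$ is at most $C\sqrt{s/R}$. For $s=0$ we have $\Pi_ph=0$. This gives the distance claim.

*Cost.* Let $\gamma_i=\prod_{j\le q}\langle g_j,e_{ij}\rangle$, and let $I$ maximize $|\gamma_i|$. Flipping the sign of any Gaussian coordinate leaves $I$ unchanged. Hence, for symmetric $S$,

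$$\mathbb E\Big[\operatorname{sign}(\gamma_I)\,S[g_1,\dots,g_q,e_{I,p-1},e_{I,p}]\Big]=\frac{\mathbb E\max_i|\gamma_i|}R\,\langle U,S\rangle.$$

The left side is at most $CN_2(S)$ by Lemma A.2. The $\gamma_i$ are independent, and each exceeds $c\log^{q/2}R$ in absolute value with probability at least $c/R$. So $\mathbb E\max_i|\gamma_i|\ge c\log^{q/2}R$, and $N_2^*(U)\le CR/\log^{q/2}R$.

After normalization, $N_2^*(f_\star)^2\le Cd^pR/\log^{p-2}R$. Apply Lemmas A.3, 2 and 1 with $h=f_\star$. ∎

## D Proofs for Section 6

Passing to the harmonic part may destroy a factorization into three or more forms. It nevertheless keeps the cost bounded.

**Lemma D.1.** *Every form $T$ of degree $p$ satisfies $N_k^*(T^\circ)\le CN_k^*(T)$.*

*Proof.* The spherical heat operator $E=e^{\Delta/d}$ is an average of rotations, namely over Brownian motion on $SO(d)$. Since $N_k^*$ is rotation invariant, $E$ is a contraction for it.

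On the component $|x|^{p-\ell}Y_\ell$ of $T$, with $Y_\ell$ harmonic of degree $\ell$, the operator $E$ acts as $\theta_\ell=e^{-\ell(\ell+d-2)/d}$. Moreover $|\theta_p-\theta_\ell|\ge c$ for $\ell<p$. The claim follows from

$$T^\circ=\prod_{\ell<p}\frac{E-\theta_\ell}{\theta_p-\theta_\ell}\,T.\qquad∎$$

**Proof of Theorem 7.** A global minimizer is $\lambda$-competitive. Note that $\Delta_k(s)=\kappa_p\inf\|T_\star-T\|_F$.

(a) Choose $T$ of $k$-strength at most $s$ with $\kappa_p^2\|T_\star-T\|_F^2\le\Delta_k(s)^2+\varepsilon$ and $\|T_\star-T\|_F\le\|T_\star\|_F$. Then $\|T\|_F\le Cd^{p/2}$. Let $h=T^\circ$, so that $\|h\|\le2$ and $\|h-f_\star\|\le\kappa_p\|T-T_\star\|_F$.

Theorem 4(a) and Lemma D.1 give $N_k^*(h)^2\le Cs^{k-1}d^p$. Apply Lemmas A.3 and 2 with $B^2=s^{k-1}d^p$.

(b) Here $B_n\le\varepsilon\sqrt s\,d^{p/2}$. The form $T$ from Lemma 3 satisfies

$$\|\hat f-f_\star\|\ge\|\Pi_p\hat f-f_\star\|\ge\kappa_p\|T^\circ-T_\star\|_F-C\varepsilon.$$

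By Lemma D.1 and Theorem 4(b), $T^\circ$ is within Frobenius distance $C\varepsilon d^{p/2}$ of a form of $k$-strength at most $R_k(s)$. The triangle inequality gives the claim.

(c) Here $B_n\le n\le\varepsilon d^{p/2}$. Repeat the proof of (b) with $s=1$, and use $\Delta_k(0)=\|f_\star\|$. ∎
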